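# Level-Switch Search: Tight Convergence Bounds for Every Offspring Population Size

Claude

*Autonomous unpublished manuscript*

## Abstract

EvoPress distributes a compression budget over the layers of a language model using a $(1+\lambda)$ evolutionary algorithm. Its convergence theorem gives $O(k(n-k)/\lambda)$ expected generations when $k$ of $n$ units are compressed. The theorem assumes two compression levels, a fixed linear fitness function, one selection step, and $\lambda=O(n/\log n)$.

We relax all four assumptions and obtain a tight bound. With $m$ levels, at most $N$ possible mutations and initial distance $d$ from the optimum, the expected number of generations is at most $d+54\min(d,m-1)N/\lambda$ for every $\lambda$. This holds for all separable concave functions, and for all non-separable functions that agree with one on the direction of each single mutation. It also allows multi-step selection with a different such function in each step. For linear functions on bit strings, the worst case is $\Theta(\min(k,n-k)+k(n-k)/\lambda)$, and we find the leading constant when the optimum is unique and $\lambda=o(n)$. If the fitness functions agree only on the mutations that approach the optimum, an additional logarithmic factor can be necessary.

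## 1 Introduction

Non-uniform compression assigns a separate compression level to each unit of a model, subject to a global budget. EvoPress (Sieberling et al., 2025) searches for such an assignment by *level switches*, which lower the level of one unit and raise that of another. Each generation samples $\lambda$ switches and keeps the fittest result if it improves on the parent. Theorem 3.1 of that paper concerns linear functions on bit strings of length $n$ with $k$ zeros. It bounds the expected number of generations by $O(k(n-k)/\lambda)$, provided that $\lambda=O(n/\log n)$.

Large populations are hard to analyze because selection can discard progress. Take the weights $(0,7,8,9,10)$ and the parent $11000$. Moving a one from weight $7$ to weight $9$ approaches the optimum and gains $2$. Moving a one from weight $0$ to weight $8$ leaves the distance unchanged but gains $8$, so it is preferred. We call the first kind of switch *direct* and the second *lateral*.

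**Contribution.** We bound the total number of generations lost to lateral switches, independently of the fitness values. The table compares the resulting guarantee with the earlier one.

| | Sieberling et al. (2025) | This paper |
|---|---|---|
| Offspring | $\lambda=O(n/\log n)$ | every $\lambda$ |
| Levels per unit | two | any number |
| Fitness | fixed and linear | time-varying, consistent with a separable concave function |
| Selection | one step | any multi-step schedule |
| Bound for two levels | $O(k(n-k)/\lambda)$ | $d+54\,k(n-k)/\lambda$ |
| Matching lower bound | for $\lambda=1$ | for every $\lambda$, budget and number of levels |

The proof has two ingredients. A replacement argument compares the probabilities with which different switches survive selection. We then charge each lateral switch to one of three kinds of progress, each of which can occur only a limited number of times.

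## 2 Related Work

**Cardinality Constraints.** The closest work is Sieberling et al. (2025). Our decomposition by distance, with its sum $\sum\delta^{-2}$, comes from their single-offspring analysis (Theorem A.1). Our rank of an item extends their count of the inversions involving one bit. Neumann, Pourhassan and Witt (2021) study linear functions under a uniform constraint with bound $B$. They prove $\Theta(n^2)$ for randomized local search and $O(n^2\log B)$ for the $(1+1)$-EA. Both algorithms use a single offspring.

**Offspring Populations.** Jansen, De Jong and Wegener (2005) studied how large $\lambda$ can be before the speedup stops being linear. For unconstrained linear functions and standard bit mutation, Doerr and Künnemann (2015) proved the tight worst-case bound $O(n\log n/\lambda+n)$. Our two-level result is the counterpart for level switches. Our hard instance with changing weights adapts the dynamic linear functions of Lengler and Schaller (2018) and the Dynamic BinVal function of Lengler and Meier (2020).

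**Discrete Resource Allocation.** Describing the optimum of a separable concave function by a threshold on marginal gains is classical (Ibaraki and Katoh, 1988). Steepest ascent, which inspects every switch, reaches a unique optimum at distance $d$ in $d$ steps, even for M-concave functions (Murota, 2003). For our class, Theorem 3.1 bounds the extra cost of inspecting only $\lambda$ random switches.

## 3 Method

**Search Space.** There are $n$ units with levels $0,\dots,L$, where $L=m-1$. For a budget $0<B<nL$, let
$$X=\Big\{x\in\{0,\dots,L\}^n:\ \sum_i x_i=B\Big\}.$$
A *switch* at $x$ is a pair $(i,j)$ with $x_i>0$ and $x_j<L$. It produces the point $x^{ij}$ by lowering $x_i$ by one and raising $x_j$ by one. If $i\ne j$, then $x$ and $x^{ij}$ are *neighbors*. If $i=j$, then $x^{ij}=x$. The distance between $x$ and $y$ is $\|x-y\|_1/2$. Put
$$N=\min(n,B)\cdot\min(n,nL-B),\qquad M=N/\lambda,\qquad W=ML.$$
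Every point has at most $N$ switches. For bit strings with $k$ zeros, there are exactly $N=k(n-k)$.

**Fitness Environment.** A function $F(x)=\sum_iF_i(x_i)$ is *separable concave* if each difference $F_i(l)-F_i(l-1)$ is non-increasing in $l$. This includes all linear functions. We call $f:X\to\mathbb R$ *consistent with $F$* if
$$\operatorname{sign}\big(f(y)-f(x)\big)=\operatorname{sign}\big(F(y)-F(x)\big)\quad\text{for all neighbors }x,y.$$
The sizes of the differences of $f$ are unrestricted, so units may interact. For example, if $f_1,\dots,f_p$ are consistent with $F$, then so is $\varphi(f_1,\dots,f_p)$ for every $\varphi$ that is strictly increasing in each argument.

**Algorithm.** Fix a schedule $\lambda=K_0\ge K_1\ge\dots\ge K_r=1$ with $r\geq1$. A generation proceeds as follows.

1. Create $\lambda$ offspring, each by one independent, uniformly random switch of the parent.
2. For $s=1,\dots,r$, keep the $K_s$ remaining offspring that are fittest under a *step function* $f_s$. Break ties by an ordering of the offspring indices.
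3. The last survivor is the *finalist*. It replaces the parent if it is fitter under $f_r$, and it is discarded if it is less fit. A tie may be resolved either way.

The step functions model minibatches. They and the tie-breaking orders may be random and may depend on earlier generations. Given the past, they must be independent of the current mutations. The usual $(1+\lambda)$-EA is the case $r=1$, $f_1=F$.

**Convergence.** Let $T$ be the number of generations until the parent maximizes $F$ on $X$. Let $d\ge1$ be the distance from the initial point to the nearest maximizer.

**Theorem 3.1.** *Let $F$ be separable concave and let all step functions be consistent with $F$. For every $\lambda$, every schedule and every initial point,*
$$\mathbb E[T]\le d+U,\qquad\text{where } U=54\min(d,L)\,\frac N\lambda. \tag{1}$$
*Moreover,*
$$\mathbb E[T]\le d+M\sum_{\delta=1}^d\lceil\delta/L\rceil^{-2}+52\,W^{2/3}\min(d,W)^{1/3}, \tag{2}$$
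*and $\mathbb P\big[T>d+u\lceil2U\rceil\big]\le2^{-u}$ for all $u\in\mathbb N$.*

The next theorem shows that (1) is tight in all parameters simultaneously.

**Theorem 3.2.** *The following hold in the setting of Theorem 3.1, for every $\lambda$ and every schedule.*

*(a) If $L=1$ and $F$ has a unique maximizer, then $\mathbb E[T]\ge\sum_{\delta=1}^d\max(1,M/\delta^2)$.*

*(b) Let $n\ge4$, let $L$ and $B$ be arbitrary, and let $d$ be a positive integer not exceeding the diameter of $X$. For some separable concave $F$ and some initial point at distance at most $d$,*
$$\mathbb E[T]\ge\tfrac19\big(d+\min(d,L)\,N/\lambda\big).$$

Minibatches may disagree on lateral switches, so we also consider a weaker assumption. We say that $f$ is *monotone towards $x^*$* if $f(y)>f(x)$ whenever $y$ is a neighbor of $x$ that is closer to $x^*$. In the next theorem, $T$ and $d$ refer to $x^*$, and $H_d=\sum_{\delta=1}^d1/\delta$.

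**Theorem 3.3.** *If all step functions are monotone towards $x^*$, then*
$$\mathbb E[T]\le d+\sum_{\delta=1}^d\left(\frac{M}{\lceil\delta/L\rceil^2}+\frac{2\min(M,n)}{\lceil\delta/L\rceil}\right).$$
*For $L=1$ this is $O(d+M+\min(M,n)H_d)$. This order is attained for all $n,B,\lambda$ and every non-optimal initial point, with $r=1$ and independent random linear step functions.*

**Discussion.** Appendix A proves the upper bounds and Appendix B the lower bounds. The coefficient of $d$ in (1) cannot be reduced, since a generation changes the distance by at most one. Theorem 3.3 shows that agreement on lateral switches matters. For $L=1$, $B=d=n/2$ and $\lambda=n$, the worst case is $\Theta(n)$ generations with this agreement and $\Theta(n\log n)$ without it.

## 4 Applications

We specialize the bounds to the three kinds of search space used by EvoPress, under the assumptions of Theorem 3.1.

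### 4.1 Application 1: Two Levels (Depth Pruning)

Let $L=1$ and $B=n-k$, so that $d\le\min(k,n-k)$. By Theorems 3.1 and 3.2(a), the worst-case expected number of generations on linear functions is
$$\Theta\!\left(\min(k,n-k)+\frac{k(n-k)}{\lambda}\right).$$
Hence the bound $O(k(n-k)/\lambda)$ holds for all instances **if and only if $\lambda=O(n)$**.

If the optimum is unique, then (2) and Theorem 3.2(a) also give the leading constant:
$$\mathbb E[T]\sim\frac{k(n-k)}{\lambda}\sum_{\delta=1}^d\frac1{\delta^2}\quad\text{if }\frac dM\to0,\qquad\qquad \mathbb E[T]\sim d\quad\text{if }\frac dM\to\infty.$$
Since $d/M\le2\lambda/n$, the first case includes every $\lambda=o(n)$. In both cases the leading term does not depend on the weights.

### 4.2 Application 2: Many Levels (Unstructured Sparsity)

With $m$ levels we have $d\le nL/2$ and $N\le n^2$. Therefore
$$\mathbb E[T]\le(m-1)\left(\frac n2+\frac{54\,n^2}{\lambda}\right).$$
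The guarantee is linear in the number of levels, and $\lambda=n$ offspring give $O(mn)$ generations.

### 4.3 Application 3: Restricted Switches (Quantization)

For quantization, EvoPress exchanges levels only between layers of equal size. To model this, split the units into $g$ groups with separate budgets and allow only switches within a group.

**Corollary 4.1.** *Suppose that at every point the switches within each group are equally likely, and each has probability at least $1/n^2$. Then $\mathbb E[T]\le d+54\,g\,(m-1)\,n^2/\lambda$.*

## 5 Conclusion

We have determined, up to a constant factor, the worst-case convergence time of level-switch search for every population size, budget and number of levels. The result covers multi-step selection and a class of non-separable, time-varying fitness functions.

Like the earlier theorem, ours concerns one switch per offspring, whereas the EvoPress implementation sometimes applies two or three. Extending the bound to that operator remains open. We have not tested how closely the loss of a real language model satisfies our assumptions.

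## Appendix A: Convergence Proofs

### A.1 A Warm-Up Argument for a Common Optimum

We first prove the upper bound of Theorem 3.3, which introduces the tools for the main argument. Throughout, probabilities concerning one generation are conditional on the past, and $Z$ denotes the switch of the finalist.

We repeatedly use the following *charging principle*. Suppose that $\mathbb P[A]\le c\,\mathbb P[G]$ in every generation whose parent satisfies some condition. Then, among those generations, the expected number in which $A$ occurs is at most $c$ times the expected number in which $G$ occurs. To see this, multiply by the indicator of the condition, take expectations and sum over generations.

At a given parent, one switch *beats* another if its offspring is strictly fitter under every permitted step function.

**Lemma A.1 (Replacement).** *Let $E\neq\emptyset$ and $E'$ be sets of switches such that every member of $E$ beats every member of $E'$. Then*
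$$\text{(a)}\quad\mathbb P[Z\in E']\le\frac{\mathbb P[Z\in E]}{e^{|E|/M}-1}\le\frac M{|E|}\,\mathbb P[Z\in E],\qquad\qquad\text{(b)}\quad\mathbb P[Z\in E']\le\frac{|E'|}{|E|}\,\mathbb P[Z\in E].$$

*Proof.* The two sets are disjoint, and we may assume $E'\neq\emptyset$. Condition on the step functions and tie-breaking orders. We first prove a deterministic statement.

*Claim.* Suppose that the finalist uses a switch in $E'$. If the switches of a nonempty set $I$ of offspring are replaced by members of $E$, then the new finalist belongs to $I$.

Let $A_s$ and $A'_s$ be the sets of indices surviving step $s$ before and after the replacement. Let $v$ be the index of the old finalist. We show by induction that
$$A'_s\subseteq A_s\cup I\qquad\text{and}\qquad A'_s\cap I\ne\emptyset.$$
This is clear for $s=0$. For $s\ge1$, put $C=A'_{s-1}\setminus(A_s\cup I)$. By induction $C\subseteq A_{s-1}\setminus A_s$, so $|C|\le K_{s-1}-K_s$.

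In step $s$, every member of $C$ ranks below all unchanged members of $A_s$. It also ranks below all replaced offspring, because these are strictly fitter than the old finalist, which survived step $s$. Thus all of $C$ is eliminated, and $A'_s\subseteq A_s\cup I$.

If $A'_s\cap I$ were empty, then $A'_s=A_s$, since the sets have equal size. Offspring $v$ would then be unchanged and would survive, while a strictly fitter member of $A'_{s-1}\cap I$ would not. This contradiction completes the induction, and $s=r$ gives the claim.

The claim implies that no offspring uses a switch in $E$ when $Z\in E'$. Otherwise we could replace that switch by itself and conclude that $Z\in E$.

For (a), let $q\ge|E|/N$ be the probability that a mutation lies in $E$. Generate the offspring in two rounds. First draw $\lambda$ switches conditioned to lie outside $E$. Then replace each independently, with probability $q$, by a switch conditioned to lie in $E$. Let $p$ be the probability that selection applied to the first round yields a switch in $E'$. By the claim and its consequence,
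$$\mathbb P[Z\in E']=(1-q)^\lambda p,\qquad\mathbb P[Z\in E]\ge\big(1-(1-q)^\lambda\big)p.$$
Part (a) follows from $(1-q)^{-\lambda}\ge e^{\lambda q}\ge e^{|E|/M}$.

For (b), fix $z\in E$, $z'\in E'$, an index $v$, and the switches of all other offspring. If $v$ is the finalist when it uses $z'$, then by the claim it is also the finalist when it uses $z$. The two switches are equally likely. Averaging over the other offspring and summing over $v$ gives $\mathbb P[Z=z']\le\mathbb P[Z=z]$. Now sum over $z'$ and average over $z$. ∎

**Proof of the upper bound in Theorem 3.3.** Let the parent $x$ have distance $\delta\ge1$ from $x^*$. Call unit $i$ a *source* if $x_i>x_i^*$ and a *sink* if $x_i<x_i^*$. The numbers $a$ of sources and $b$ of sinks are both at least $\lceil\delta/L\rceil$. There are three kinds of switch.

- A *direct* switch goes from a source to a sink. It reduces the distance by one, and a direct finalist is always accepted.
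- A *lateral* switch goes from a source to a non-sink, or from a non-source to a sink. It preserves the distance.
- Every other switch is *idle*. It either reproduces the parent, or increases the distance and is rejected.

In particular, there is at most one direct finalist at each distance.

All $ab$ direct switches beat all idle switches. Lemma A.1(a) gives
$$\mathbb P[Z\text{ idle}]\le\frac M{ab}\,\mathbb P[Z\text{ direct}]. \tag{3}$$

Now fix a source $i$. If $j$ is a sink and $j'$ is not, then $x^{ij}$ is a neighbor of $x^{ij'}$ and is closer to $x^*$. So the $b$ direct switches out of $i$ beat the at most $n$ lateral switches out of $i$. Apply both parts of Lemma A.1 and sum over $i$. Together with the symmetric argument for switches into a fixed sink, this gives
$$\mathbb P[Z\text{ lateral}]\le\min(M,n)\Big(\frac1a+\frac1b\Big)\,\mathbb P[Z\text{ direct}].$$
The charging principle, applied at each distance $\delta\le d$, completes the proof. ∎

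### A.2 The Main Argument

The warm-up charges every lateral finalist to a direct one, which produces a harmonic sum. To prove Theorem 3.1, we show that under consistency lateral switches make progress of their own. We begin by redefining the three kinds of switch so that ties in $F$ are allowed.

**Items.** For $1\le l\le L$, the *item* $(i,l)$ has *score* $F_i(l)-F_i(l-1)$. It is *occupied* if $l\le x_i$ and *vacant* otherwise. Up to a constant, $F(x)$ is the total score of the $B$ occupied items. By concavity, some point of $X$ occupies $B$ items of largest score. The maximizers are exactly the points that do so.

Let $\operatorname{out}(i)$ be the score of $(i,x_i)$ and $\operatorname{in}(j)$ the score of $(j,x_j+1)$. These are the lowest occupied score in unit $i$ and the highest vacant score in unit $j$. For $i\neq j$,
$$F(x^{ij})-F(x)=\operatorname{in}(j)-\operatorname{out}(i).$$
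Call $(i,j)$ *improving* if $\operatorname{in}(j)>\operatorname{out}(i)$. By concavity this forces $i\ne j$. By consistency, an improving finalist is accepted, and every change of the parent exchanges an occupied item for one of at least the same score.

**Lemma A.2.** *Every improving switch beats every non-improving switch. Moreover, $(i,j)$ beats $(i',j')$ if*
$$\operatorname{out}(i)\le\operatorname{out}(i')<\operatorname{in}(j')\le\operatorname{in}(j)$$
*and at least one of the two outer inequalities is strict.*

*Proof.* For the first statement, compare both offspring with the parent. For the second, concavity shows that $\{i,i'\}$ and $\{j,j'\}$ are disjoint. Consecutive points of the sequence $x^{i'j'},x^{ij'},x^{ij}$ are equal or neighbors. Along this sequence $F$ never decreases and increases at least once. The same therefore holds for every consistent function. ∎

**Sources and Sinks.** Fix $\tau$ such that at least $B$ items have score $\ge\tau$ and at most $B$ items have score $>\tau$. Define
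$$\ell=\#\{\text{occupied items of score}<\tau\},\qquad h=\#\{\text{vacant items of score}>\tau\},\qquad D=\max(\ell,h).$$
Neither $\ell$ nor $h$ ever increases, and $D=0$ exactly at the maximizers. A point at distance $d$ from a maximizer differs from it in $d$ occupied and $d$ vacant items. Hence $D\le d$ throughout the run.

Let $D\geq1$. An occupied item is *surplus* if its score is below $\tau$, or if its score equals $\tau$ and $\ell<h$. A vacant item is *wanted* if its score is above $\tau$, or if its score equals $\tau$ and $h<\ell$.

There are at least $D$ surplus items. This is immediate if $\ell\ge h$. If $\ell<h$, then at most $B-h$ occupied items have score above $\tau$, so at least $h$ are surplus. Likewise there are at least $D$ wanted items. This is immediate if $h\ge\ell$. If $h<\ell$, then exactly $B-\ell$ items of score at least $\tau$ are occupied, so at least $\ell$ such items are vacant.

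A *source* is now a unit containing a surplus item, and a *sink* is a unit containing a wanted item. Their numbers satisfy $a,b\ge\lceil D/L\rceil$. Sources have strictly smaller out-scores than non-sources, and sinks have strictly larger in-scores than non-sinks. We classify the switches as follows.

- A *direct* switch goes from a source to a sink. It is improving. It lowers $\ell$ by one if $\ell\ge h$, and it lowers $h$ by one if $h\ge\ell$. Hence it lowers $D$ by one.
- A *lateral* switch is improving but not direct. It has *type I* if it goes from a source to a non-sink, and *type II* if it goes from a non-source to a sink. There is no other case, since a non-source $i$ and a non-sink $j$ satisfy $\operatorname{out}(i)\ge\tau\ge\operatorname{in}(j)$.
- An *idle* switch is one that is not improving.

There is at most one direct finalist for each value of $D$.

The reflection $x\mapsto(L-x_1,\dots,L-x_n)$ negates all scores and exchanges occupied with vacant items. It preserves $N$ and the algorithm. With threshold $-\tau$, it also preserves $D$ and exchanges the two lateral types. Every bound below for type I therefore also holds for type II.

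By Lemma A.2, inequality (3) remains valid. In addition, the $b$ direct switches out of a source beat all lateral switches out of that source. Lemma A.1(a) and $b/M\ge D/W$ give
$$\mathbb P[Z\text{ has type I}]\le\frac{\mathbb P[Z\text{ direct}]}{e^{b/M}-1}\le\min\Big(M,\ \frac1{e^{D/W}-1}\Big)\,\mathbb P[Z\text{ direct}]. \tag{4}$$
This suffices while $D>W$. The next lemma handles the rest of the run.

**Lemma A.3.** *Let $0<J\le W$. Among the generations that start with $J/2<D\le J$, the expected number with a finalist of type I is at most $5\,W^{2/3}J^{1/3}$.*

*Proof.* We refer to these generations as the *phase*. Put
$$R=W^{1/3}J^{2/3},\qquad S=W^{2/3}J^{1/3},\qquad\gamma=\lfloor S/L\rfloor+1.$$
Then $J\le R\le S$ and $WJ/R=WR/S=S$.

In each generation, list the units with $x_j<L$ by non-increasing in-score, and denote these scores by $\sigma_1\ge\sigma_2\ge\cdots$. A type I switch $(i,j)$ is *near* if $j$ is among the first $\gamma-1$ units of the list, and *far* otherwise.

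*Near switches.* Apply Lemma A.1(b) to the direct and the near switches out of each source, and sum over the sources. This gives
$$\mathbb P[Z\text{ near}]\le\frac{\gamma-1}{b}\,\mathbb P[Z\text{ direct}]\le\frac SD\,\mathbb P[Z\text{ direct}].$$
The expected number of near finalists in the phase is thus at most $S\sum_{J/2<\delta\le J}1/\delta$. The sum is at most $1$, because if $\delta_0$ is its smallest index, then it has at most $\delta_0$ terms. So near finalists contribute at most $S$.

*Far switches.* Let $\mu$ be the lowest occupied score, and choose a unit $i_0$ with $\operatorname{out}(i_0)=\mu$. We need only consider generations in which a far switch exists. In these, $\sigma_\gamma$ is defined and exceeds $\mu$. For $1\le c\le\gamma$, let $G_c$ be the set of switches with out-score $\mu$ and in-score at least $\sigma_c$. All of them are improving.

The $c$ switches from $i_0$ to the first $c$ units of the list belong to $G_c$. A far switch has out-score at least $\mu$ and in-score at most $\sigma_c$. If it lies outside $G_c$, one of these inequalities is strict, and by Lemma A.2 it is beaten by all of those $c$ switches. Applying Lemma A.1(a) to the far switches outside $G_c$ yields
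$$\mathbb P[Z\text{ far}]\le\Big(1+\frac Mc\Big)\,\mathbb P[Z\in G_c]. \tag{5}$$

It remains to choose $c$ so that $Z\in G_c$ cannot occur often. For $y\in\mathbb R$, let $V(y)$ be the number of vacant items of score greater than $y$. It is non-increasing in $y$, and for fixed $y$ it never increases during the run. The *rank* of an item of score $y$ is $V(y)$. The largest rank of an occupied item is $V(\mu)$.

**Case 1: $V(\mu)>R$.** Let $\Phi$ be the number of occupied items of rank greater than $R$. Ranks never increase, and an occupied item is only exchanged for one of no larger rank. So $\Phi$ never increases. During the phase, items of score at least $\tau$ have rank at most $h\le J\le R$. Hence $\Phi\le\ell\le J$.

Take $c=\lfloor R/L\rfloor+1$, so that $c\le\gamma$ and $M/c\le W/R$. All vacant items of score greater than $\sigma_c$ lie in the first $c-1$ units of the list. Thus $V(\sigma_c)\le(c-1)L\le R$. A finalist in $G_c$ therefore exchanges an item of rank greater than $R$ for one of rank at most $R$, which lowers $\Phi$. This happens at most $J$ times in the phase. By (5), this case contributes at most $(1+W/R)J=J+S$ far finalists in expectation.

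**Case 2: $V(\mu)\le R$.** Since $\mu$ never decreases, $V(\mu)$ never increases. Take $c=\gamma$, so that $M/c\le W/S$. A finalist in $G_\gamma$ fills an item of score greater than $\mu$ and vacates one of score $\mu$, which lowers $V(\mu)$. This happens at most $R$ times. By (5), this case contributes at most $(1+W/S)R=R+S$ far finalists in expectation.

The total is at most $3S+J+R\le5S$. ∎

**Proof of Theorem 3.1.** We count the generations before time $T$ by the kind of finalist. At most $d$ are direct. By (3), the expected number of idle finalists is at most
$$M\sum_{\delta=1}^d\lceil\delta/L\rceil^{-2}\le\frac{\pi^2}6\,W.$$

Put $J_0=\min(d,W)$. Apply Lemma A.3 to both lateral types with $J=J_0,J_0/2,J_0/4,\dots$. The expected number of lateral finalists while $D\le J_0$ is at most
$$\frac{10}{1-2^{-1/3}}\,W^{2/3}J_0^{1/3}\le48.5\,W^{2/3}J_0^{1/3}.$$
Generations with $D>J_0$ exist only if $J_0=W$. By (4), their expected number of lateral finalists is at most
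$$\sum_{\delta>W}\frac2{e^{\delta/W}-1}\le\frac2{1-e^{-1}}\sum_{\delta\ge1}e^{-\delta/W}\le3.2\,W.$$
Adding these bounds proves (2). It also shows that the expected number of non-direct finalists is at most $54W=54ML$. By (3) and (4), the same number is at most $3Md$. It is therefore at most $U$, which proves (1).

The only property of the initial point used above is $D\le d$. So after any history, the expected number of non-direct finalists still to come is at most $U$. By Markov's inequality, another $\lceil2U\rceil$ of them occur with conditional probability at most $1/2$. Applying this $u$ times gives the tail bound. ∎

**Proof of Corollary 4.1.** Set $N=n^2$. Define $\tau$, $D$, sources, sinks and ranks separately in each group. The initial values of $D$ sum to at most $d$, so there are at most $d$ direct finalists.

Lemma A.1(a) only requires that each switch have probability at least $1/N$. Lemma A.1(b) and the second part of Lemma A.2 are only applied within one group. The argument above thus bounds the expected number of lateral finalists in each group by $52W$. A group with $D=0$ has no improving switch.

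Idle switches are beaten by the direct switches of every group. Using (3), charge each idle finalist to the first group with $D\ge1$. Each group receives an expected charge of at most $\pi^2W/6$. Summing over the groups gives $d+54gW$. ∎

## Appendix B: Lower Bounds

### B.1 Consistent Functions

**Proof of Theorem 3.2.** (a) The distance falls by at most one per generation, so the run must step from $\delta$ to $\delta-1$ for every $1\le\delta\le d$. At distance $\delta$, exactly $\delta^2$ of the $N$ switches reduce the distance. By a union bound, a generation makes this step with probability at most $\min(1,\delta^2/M)$. Summing the expected waiting times proves (a).

(b) We give two instances. For the first, choose an initial point and a point $x^*$ at distance $d$, and let $F(x)=-\|x-x^*\|_1$. Then $T\ge d$.

For the second, we may assume $B\le nL/2$ by reflection. Let $s=\lceil\min(d,L)/2\rceil$. Since $d\le B$, we have $B-s\ge\lfloor B/2\rfloor$. Spread $B-s$ as evenly as possible over units $3,\dots,n$, and call the resulting levels $y_3,\dots,y_n$. This is possible because $nL/2\le(n-2)L$. Start at $(s,0,y_3,\dots,y_n)$ and let
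$$F(x)=x_2-2\sum_{i\ge3}|x_i-y_i|.$$
The unique maximizer is $(0,s,y_3,\dots,y_n)$, at distance $s\le d$. At every point of the run, each switch other than $(1,2)$ either reproduces the parent or lowers $F$. So the switch $(1,2)$ must be sampled in $s$ different generations.

Before the optimum is reached, at least $1+\min(n-2,\lfloor B/2\rfloor)\ge\min(n,B)/2$ units can be lowered. At least $n-B/L\ge n/2$ units can be raised. There are thus at least $N/4$ switches, and a generation samples $(1,2)$ with probability at most $4/M$. Hence $\mathbb E[T]\ge sM/4\ge M\min(d,L)/8$.

The larger of $d$ and $M\min(d,L)/8$ is at least $\big(d+M\min(d,L)\big)/9$. ∎

### B.2 Functions with a Common Optimum

**Proof of the lower bound in Theorem 3.3.** Let $L=1$ and $k=n-B$, so that $N=kB$. By reflection we may assume $k\ge n/2$. Let $P$ be the set of the $k$ positions where $x^*$ is zero. In each generation, draw a fresh uniformly random bijection $\pi:P\to\{1,\dots,k\}$ and use
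$$f(x)=-\sum_{i\in P}3^{\pi(i)}x_i.$$
This function is linear and monotone towards $x^*$. We use the terminology of Appendix A.1.

At distance $\delta$ there are $\delta$ sources, all in $P$, and $\delta$ sinks. A switch out of a source $i$ increases $f$ if it goes to a sink, or to a zero position in $P$ with a smaller value of $\pi$. There are at least
$$\delta+(\pi(i)-1)-(\delta-1)=\pi(i)$$
such switches. Each gains at least $2\cdot3^{\pi(i)-1}$, which exceeds the gain of every switch out of a source with a smaller value of $\pi$.

Call a source *heavy* if $\pi(i)>k/2$. The number $Y$ of heavy sources is hypergeometric, with mean at least $\delta/2$ and variance at most $\delta/4$. Chebyshev's inequality gives $\mathbb P[Y<\delta/4]\le4/\delta$.

Fix $\pi$ with $Y\ge\delta/4$, and order the sources by decreasing $\pi$. The $u$-th source is preceded by $\min(u-1,Y)\ge(u-1)/4$ heavy sources. So for each direct switch out of it, at least $(u-1)k/8$ switches have a strictly larger gain. That direct switch is therefore the finalist's switch with probability at most
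$$\frac\lambda N\Big(1-\frac{u-1}{8B}\Big)^{\lambda-1}.$$
Since $\delta\le B$, comparison with an integral gives
$$\sum_{u=1}^\delta\Big(1-\frac{u-1}{8B}\Big)^{\lambda-1}\le1+\frac{8B}\lambda.$$

Each source has $\delta$ direct switches. When $Y<\delta/4$, we use the union bound $\delta^2/M$ instead. Altogether,
$$\mathbb P[Z\text{ direct}]\le\frac4\delta\cdot\frac{\delta^2}M+\frac\delta M\Big(1+\frac{8B}\lambda\Big)=\delta\Big(\frac5M+\frac8k\Big)\le\frac{21\,\delta}{\min(M,n)}.$$
Summing the expected waiting times gives $\mathbb E[T]\ge\min(M,n)H_d/21$. The argument for Theorem 3.2(a) also applies here and gives $\mathbb E[T]\ge\max(d,M)$. Hence $\mathbb E[T]=\Omega\big(d+M+\min(M,n)H_d\big)$. ∎
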